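\documentclass[11pt]{article}

\usepackage{amsthm, amsmath, amsfonts, amssymb, mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\cG}{\mathscr{G}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cQ}{\mathscr{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rhi}{\overline{\rho}}
\newcommand{\elo}{\underline{\eta}}
\newcommand{\ehi}{\overline{\eta}}

\begin{document}

\title{On the Cost of Learning a Linear Price Impact Kernel\\ within a Single Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ludkovski and Vo{\ss} compute optimal execution policies as functions of the price impact parameters, and propose to feed them estimates that are updated during the trade. We determine how well any such scheme can perform in the linear case of their model. A trader buys $X_0$ shares over a fixed horizon and observes a noisy price deviation. The decay kernel is an unknown mixture of exponentials, with rates in a known compact subinterval of $(0,\infty)$. Her regret is her excess cost over a trader who knows the kernel. For fixed noise, $X_0\to\infty$ and sufficiently fine trading grids, we prove matching lower and upper bounds on the minimax regret. With one exponential it is asymptotic to an explicit constant times $\log^2X_0$. With $M\ge2$ exponentials it has order $X_0^{2-2/(4M-3)}(\log X_0)^{1/(4M-3)}$. With no bound on $M$ it is $X_0^2\exp\{-(2+o(1))\sqrt{\log X_0\log\log X_0}\}$. We also find the orders when selling is allowed and, for fixed $M$, the dependence on the number of periods. For fixed $M$, plugging in an estimate attains the optimal order if selling is allowed. In a buying program, a wrong initial guess can make it lose a fixed fraction of the execution cost.
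\end{abstract}

\begin{description}
\item[Keywords:] optimal execution, stochastic resilience, adaptive control, minimax regret, irreversible decisions
\end{description}

\section{Introduction}

Under transient price impact, an optimal buying program opens with a block trade. In the model of Obizhaeva and Wang~\cite{OW} the block is the fraction $1/(2+\rho T)$ of the order, where $T$ is the horizon and $\rho$ is the resilience of the order book. A trader who does not know $\rho$ can learn it by watching her own impact decay. But she has to size the block before she has seen any decay, and in a buying program she cannot sell back what she has bought.

Chen, Ludkovski and Vo{\ss}~\cite{CLV} respond to the difficulty of calibration with a \emph{parametric} solver. Their model has a buy-only constraint, an urgency penalty, a possibly nonlinear and multi-exponential impact, and noise in the price deviation similar to that in~\cite{BBF}. They train neural networks that take the parameters as inputs and return the next trade; see~\cite{DGHZ} for a recent network that takes a whole kernel as input. The concluding section of~\cite{CLV} suggests estimating the parameters during execution and plugging the estimates into the solver, or using the solver within adaptive robust control~\cite{BCCCJ}. We ask how close any such scheme can come to the known-parameter optimum, even with an exact solver.

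We answer this for linear impact, a fixed horizon, parameters in known compact ranges, many trading periods $N$, and a small ratio $\delta=\sigma/X_0$ of noise to order size. Write $L=\log(1/\delta)$. There are three main results.

First, if $k\ge2$ decay rates and weights are unknown, at least one of them a rate, the minimax regret has order $X_0^2\{N^{-1}+(\delta^2L)^{1/(2k-1)}\}$. For a single unknown rate it has order $X_0^2\{N^{-1}+\delta^2L^2\}$. Allowing sales removes one factor $L$ next to $\delta^2$ in both formulas (Theorem~\ref{thm:rates}).

Second, for a single exponential and $N\delta^2L^2\to\infty$, we find the exact constant (Theorem~\ref{thm:sharp}). Without urgency penalty, and with impact coefficient $\eta$, the regret at resilience $\rho$ of an asymptotically efficient policy is
\[
(1+o(1))\,\frac83\,\frac{\rho T^2}{(2+\rho T)^2}\,\frac{\sigma^2}{\eta}\,\log^2\frac{X_0}{\sigma}.
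\]

Third, if the number of exponentials is unbounded and the grid is fine enough, the minimax regret is $X_0^2\exp\{-(2+o(1))\sqrt{L\log L}\}$ (Theorem~\ref{thm:infinite}). The relative loss then tends to zero more slowly than every power of $\delta$.

Earlier regret bounds for learning price impact concern long or repeated trading. Park and Van Roy~\cite{PVR} obtain a poly-logarithmic upper bound for an investor who buys and sells over a growing horizon. Neuman and Zhang~\cite{NZ} learn a general kernel over repeated liquidations, with regret sublinear in the number of episodes. Hey et al.~\cite{Hey} study the cost of trading with fixed, wrong parameters. We are not aware of earlier matching bounds for learning the kernel within one order.

In method, the closest work is that of Jia, Li and Ravi~\cite{JLR} on pricing when prices may only decrease; see also~\cite{NChen}. For well-separated demand families they show that monotonicity raises the regret over $n$ rounds from order $\log n$ to order $\log^2n$. This effect of irreversibility, and the idea of acting on the safe end of a confidence interval, are theirs. Their model has a static optimal price and no memory, and their bounds give orders of magnitude. Here the target moves, so that an overshoot heals in time, and different kernel parameters become visible at different speeds. These two features produce the constant $8/3$ and the exponents $1/(2k-1)$. We also use the change of measure of Lai and Robbins~\cite{LR}, moment matching as in the estimation of mixtures~\cite{HK}, and polynomial extrapolation with a noise-dependent degree as in~\cite{DT}.

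Section~\ref{sec:model} sets up the learning problem, and Section~\ref{sec:reference} reduces it to tracking a deterministic schedule. The main results are stated in Section~\ref{sec:main}, and the policies attaining them are described in Section~\ref{sec:policies}. Section~\ref{sec:conclusion} concludes. All proofs are collected in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:model}

Fix a horizon $T>0$, an urgency parameter $\nu\ge0$, and bounds $0<\rlo<\rhi<\infty$ and $0<\elo\le\ehi<\infty$. Let $\cG_\infty$ be the set of all kernels
\begin{equation}\label{eq:kernel}
G(t)=\eta\sum_{m=1}^M\zeta_me^{-\rho_mt},\qquad M\ge1,\quad \eta\in[\elo,\ehi],\quad\rho_m\in[\rlo,\rhi],\quad\zeta_m\ge0,\quad\sum_m\zeta_m=1.
\end{equation}
The case $\elo=\ehi$ of a known impact coefficient is included.

Trading takes place at the times $t_n=(n-1)h$, $n=1,\dots,N$, where $h=T/(N-1)$. The trader buys $u_n$ shares at $t_n$, which leaves $X_n=X_0-\sum_{j\le n}u_j$ shares to buy. The price deviation is $D_0=0$ and
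\begin{equation}\label{eq:D}
D_n=\sum_{j\le n}G(t_n-t_j)u_j+Z_n,\qquad Z_n:=\frac1\eta\sum_{j\le n}G(t_n-t_j)\epsilon_j,
\end{equation}
where the $\epsilon_j$ are independent $\mathcal N(0,\sigma^2h)$ shocks and $\sigma>0$. Her expected cost is
\begin{equation}\label{eq:J}
J_G(u)=\E_G\sum_{n=1}^N\Big\{\Big(D_n-\epsilon_n-\frac\eta2u_n\Big)u_n+\nu hX_n^2\Big\}.
\end{equation}
This is the multi-exponential model of \cite[Section 5.6]{CLV} with impact exponent $\alpha=1$ and per-period resiliences $\kappa_m=1-e^{-\rho_mh}$. The parameters scale with $N$ as in \cite[Section 5.5]{CLV}.

A \emph{policy} chooses each $u_n$ as a measurable function of $D_1,\dots,D_{n-1}$ and possibly of an independent random seed, subject to $X_N=0$. It may depend on $N$, $X_0$, $\sigma$ and the class of kernels under consideration, and its trades must be square integrable under each kernel in that class. It is \emph{buy-only} if all $u_n\ge0$.

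\begin{rem}[Information]
Since $\E_G[\epsilon_nu_n]=0$, the cost \eqref{eq:J} is unchanged if the $n$-th order is filled at the deviation $D_n-\eta u_n/2$. Our lower bounds hold for known $\eta$, so they also cover a trader who sees these fills. What we exclude is that she observes the shocks $\epsilon_n$ separately from the decay of the deviation.
\end{rem}

\subsection{Regret and Kernel Classes}

A trader who knows $G$ can recover the shocks from the deviations. Her minimal cost is denoted by $V(G)$ in the buy-only problem and by $V^\circ(G)$ in the unconstrained problem. These are the values studied in~\cite{CLV}. The \emph{regret} of a buy-only policy is $R_G(u)=J_G(u)-V(G)$, and that of an unconstrained policy is $R^\circ_G(u)=J_G(u)-V^\circ(G)$. For $\cG\subseteq\cG_\infty$ set
\[
R(\cG)=\inf_{u\text{ buy-only}}\ \sup_{G\in\cG}R_G(u),\qquad R^\circ(\cG)=\inf_u\ \sup_{G\in\cG}R^\circ_G(u).
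\]

Fix integers $0\le M_0<M$ and distinct rates $\rho_1,\dots,\rho_{M_0}\in[\rlo,\rhi]$. Consider all kernels \eqref{eq:kernel} with $M$ terms whose first $M_0$ rates are the given ones. Apart from $\eta$, they have
\[
k=2M-1-M_0
\]
free parameters. We call this set a \emph{class of order $k$} and denote it by $\cG_k$. Every order $k\ge1$ occurs. The class $\cG_1$ consists of the kernels $\eta e^{-\rho t}$, and corresponds to the main example $(\kappa,\eta)$ of~\cite{CLV}.

Throughout,
\[
\delta:=\sigma/X_0,\qquad L:=\log(1/\delta).
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $T$, $\nu$, the parameter bounds and the class.

\section{Reference Solution for a Known Kernel}\label{sec:reference}

For $g\in C^2[0,T]$ and $G\in\cG_\infty$ define
\[
(K_gf)(t)=\frac12\int_0^Tg''(|t-s|)f(s)\,ds,\qquad\lambda_G=\nu-G'(0),\qquad A_G=\lambda_GI-K_G.
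\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,T]$ and $\|\cdot\|_{[0,t]}$ for the supremum norm on $[0,t]$. The norm $\|\cdot\|_{C^2}$ always refers to $[0,T]$.

\begin{prop}\label{prop:reference}
For $G\in\cG_\infty$ the equation $A_G(1-\xi^G)=-G'/2$ has a unique solution $\xi^G\in C^1[0,T]$. There is a constant $b_0>0$ such that, for all $G,H\in\cG_\infty$,
\[
b_0\le\xi^G\le1-b_0,\qquad c\le(\xi^G)'\le C,\qquad\|\xi^G-\xi^H\|_{[0,T]}\le C\|G-H\|_{C^2}.
\]
\end{prop}

The function $\xi^G$ is the executed fraction of the optimal noise-free schedule in continuous time. This schedule has an initial block $\beta_G:=\xi^G(0)$, a positive trading rate, and a final block $1-\xi^G(T)$. For $\nu=0$ this shape is known from~\cite{OW,GSS,AS}. We include a short proof because we need bounds that are uniform in $G$.

For a policy $u$, let $\xi_n=X_0^{-1}\sum_{j\le n}u_j$, and let $\xi(t)=\xi_n$ for $t\in[t_n,t_{n+1})$. Under the kernel $G$ define
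\[
e=\xi-\xi^G,\qquad\cE_G=\E_G\int_0^Te(t)^2\,dt,\qquad\cQ_G=\E_G\langle e,A_Ge\rangle.
\]

\begin{prop}\label{prop:tracking}
For every $G\in\cG_\infty$, every policy and every $\tau\in(0,T)$,
\begin{equation}\label{eq:QE}
c\,\cE_G\le\cQ_G\le\lambda_G\cE_G,\qquad\cQ_G\ge(\lambda_G-C\tau)\,\E_G\int_0^\tau e(t)^2\,dt,
\end{equation}
and
\begin{equation}\label{eq:RQ}
\big|X_0^{-2}R^\circ_G(u)-\cQ_G\big|\le C\big(\delta\sqrt{\cE_G}+\delta^2+h^2\big).
\end{equation}
For buy-only policies, \eqref{eq:RQ} also holds with $R_G(u)$ in place of $R^\circ_G(u)$.
\end{prop}

\begin{cor}\label{cor:single}
Let $G(t)=\eta e^{-\rho t}$. Put $\theta=\sqrt{\nu/(\eta\rho+\nu)}$ and $y=\tanh(\rho\theta T)/\theta$, with $y=\rho T$ if $\nu=0$. Then $\xi^G(t)$ is smooth in $(t,\eta,\rho)$, and
\begin{equation}\label{eq:beta}
\beta_G=\frac{1+\theta^2+2\theta^2y}{2+(1+\theta^2)y},\qquad\partial_\rho\beta_G<0.
\end{equation}
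\end{cor}

\section{Minimax Regret}\label{sec:main}

\subsection{Finitely Many Unknown Parameters}

Set $\psi_1(x)=x\log(1/x)$, and $\psi_k(x)=x^{1/(2k-1)}$ for $k\ge2$. The symbol $\asymp$ means that the ratio of the two sides lies in $[c,C]$.

\begin{thm}\label{thm:rates}
Let $\cG_k$ be a class of order $k\ge1$. There are $N_0$ and $\delta_0>0$ such that, for all $N\ge N_0$ and $\delta\le\delta_0$,
\[
R(\cG_k)\asymp X_0^2\Big(\frac1N+\psi_k(\delta^2L)\Big),\qquad
R^\circ(\cG_k)\asymp X_0^2\Big(\frac1N+\psi_k(\delta^2)\Big).
\]
\end{thm}

The term $1/N$ is the cost of placing the first order without data. In the second term, forbidding sales has the same effect as multiplying the noise variance by $L$. For a fully unknown bi-exponential kernel we have $k=3$. With $\sigma$ fixed and a fine grid, the buy-only regret then has order $X_0^{8/5}(\log X_0)^{1/5}$, against $\log^2X_0$ for one exponential.

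\subsection{Exact Constant for Exponential Decay}

For $G(t)=\eta e^{-\rho t}$, with $\beta_G$ as in \eqref{eq:beta}, define
\[
a(G)=\frac{|\partial_\rho\beta_G|}{\eta\beta_G},\qquad\Gamma(G)=\frac83\,(\eta\rho+\nu)\,a(G)^2.
\]

\begin{thm}\label{thm:sharp}
Consider a sequence of problems with $\delta\to0$ and $N\delta^2L^2\to\infty$.
\begin{enumerate}
\item[(i)] There are buy-only policies with $R_G(u)\le(\Gamma(G)+o(1))\,\sigma^2L^2$, uniformly in $G\in\cG_1$.
\item[(ii)] Any buy-only policies with $\sup_{H\in\cG_1}R_H(u)\le\sigma^2e^{o(L)}$ satisfy
\[
R_G(u)\ge(\Gamma(G)-o(1))\,\sigma^2L^2\qquad\text{for every }G\in\cG_1\text{ with }\rho<\rhi.
\]
\end{enumerate}
Consequently $R(\cG_1)=(1+o(1))\,\sigma^2L^2\max_{\cG_1}\Gamma$.
\end{thm}

For $\nu=0$ we have $\Gamma(G)=8\rho T^2/(3\eta(2+\rho T)^2)$. If in addition $2/T\in[\rlo,\rhi]$, the minimax regret is asymptotic to $\sigma^2TL^2/(3\elo)$.

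\begin{rem}[Origin of the constant]
The following heuristic guides the proof. At a small time $t$, the block $\beta_G$ is known with standard error $x=a(G)\delta/\sqrt t$. Lagging by $x$ for a time of order $t$ costs about $x^2t$. An overshoot by $x$ lasts until the optimal schedule catches up, and costs about $x^3$. The trader should therefore overshoot with probability about $t/x$. This requires a margin of $z(t)$ standard errors, where
\begin{equation}\label{eq:z}
z(t)^2=\max\{0,\log(\delta^2/t^3)\},\qquad\int_{\delta^2}^{\delta^{2/3}}z(t)^2\,\frac{dt}t=\frac83L^2.
\end{equation}
\end{rem}

\subsection{Unknown Number of Exponentials}

\begin{thm}\label{thm:infinite}
Let $\Lambda=\sqrt{L\log L}$. If $\delta\to0$ and $N\ge e^{2\Lambda}$, then both $R(\cG_\infty)$ and $R^\circ(\cG_\infty)$ are of the form $X_0^2\,e^{-(2+o(1))\Lambda}$.
\end{thm}

\subsection{Plug-in Policies}

A plug-in scheme computes its first order from an initial guess $H$. If that order is too large, later estimates cannot repair the loss.

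\begin{prop}\label{prop:plugin}
Fix $G,H\in\cG_\infty$ with $\beta_H>\beta_G$, and let $\delta\to0$ and $N\to\infty$. Any buy-only policies with $u_1/X_0\to\beta_H$ in probability satisfy
\[
\liminf X_0^{-2}R_G(u)\ge c\,(\beta_H-\beta_G)^3.
\]
If $N\delta^2\to0$, the hypothesis holds when $u_1$ is the first order of an optimal buy-only policy for $H$.
\end{prop}

For $\nu=0$ and $H(t)=\eta e^{-\hat\rho t}$, the linear feedback policy of \cite[Corollary 2]{CLV} starts with $u_1=X_0/(2+(N-2)(1-e^{-\hat\rho h}))$. It satisfies the hypothesis with no condition on $N\delta^2$. Thus every fixed initial underestimate of the resilience leads to regret of order $X_0^2$, which is the order of the whole execution cost.

\section{Construction of the Policies}\label{sec:policies}

All our policies start with $\xi_1=b_0$ and end with $\xi_N=1$. For $1<n<N$ they compute an estimate $\hat G_n$ from $D_1,\dots,D_{n-1}$ and the target $\hat\xi_n=\xi^{\hat G_n}(t_n)$. The buy-only policies then follow the rule
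\begin{equation}\label{eq:rule}
\xi_n=\max\{\xi_{n-1},\ \hat\xi_n-w_n\}
\end{equation}
with a margin $w_n\ge0$. Setting $w_n=1$ means not trading, and no estimate is needed in that case. The margins are specified in Section~\ref{sec:upper}.

For Theorems~\ref{thm:rates} and~\ref{thm:infinite}, let $\hat G_n$ minimize
\begin{equation}\label{eq:fit}
H\mapsto\max_{i<n}\Big|D_i-\sum_{j\le i}H(t_i-t_j)u_j\Big|
\end{equation}
over the class, up to a tolerance $\delta X_0\sqrt{t_n}$. Taking the first such element of a countable dense subset makes the choice measurable. When selling is allowed, the bound of Theorem~\ref{thm:rates} is attained by the plug-in rule $\xi_n=\hat\xi_n$, started after a fixed number of periods.

Theorem~\ref{thm:sharp} needs an efficient estimator. Let $\hat\eta$ be the projection of $D_1/u_1$ onto $[\elo,\ehi]$. For $n\ge3$, let $\hat\rho_n\in[\rlo,\rhi]$ minimize
\begin{equation}\label{eq:implied}
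r\mapsto|D_{n-1}-\hat\eta f_n(r)|,\qquad f_n(r):=\sum_{j<n}e^{-r(t_{n-1}-t_j)}u_j,
\end{equation}
and put $\hat G_n(t)=\hat\eta e^{-\hat\rho_nt}$. So $\hat\rho_n$ is the resilience implied by the latest deviation.

\section{Conclusion}\label{sec:conclusion}

For linear impact and large orders, we have determined the loss that remains when a parametric solver has to obtain its inputs from the order it is executing. With one decay rate and a fine grid, this loss grows only like $\log^2X_0$. With a second unknown parameter in the classes considered here, it grows like a power of $X_0$. A buying program attains these rates by keeping a safety margin below the estimated schedule.

The lower bounds carry over to any larger family of models containing the linear ones, but we prove no upper bounds for nonlinear impact. The policies are designed for the limit $\delta\to0$ and are not tuned for moderate orders. The exact constants for $k\ge2$ remain open.

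\section{Proofs}\label{sec:proofs}

Dividing $u_n$, $D_n$ and $\epsilon_n$ by $X_0$ divides all costs by $X_0^2$. We therefore take $X_0=1$ and $\sigma=\delta$. We write $\epsilon_n=\delta(W_{nh}-W_{(n-1)h})$ for a Brownian motion $W$.

\subsection{The Reference Solution}

\noindent\textbf{Proof of Proposition~\ref{prop:reference}:}
The kernel of $K_G$ is symmetric and nonnegative, and
\[
(K_G1)(t)=-G'(0)+\tfrac12G'(t)+\tfrac12G'(T-t)\le\lambda_G-|G'(T)|.
\]
So $\|K_G\|\le\lambda_G-|G'(T)|$ on both $C[0,T]$ and $L^2[0,T]$. On $\cG_\infty$, the quantities $\lambda_G$, $|G'(t)|$ and $G''(t)$, $t\le T$, all lie in $[c,C]$. The Neumann series gives $\|A_G^{-1}\|\le C$, and $A_G^{-1}f\ge f/\lambda_G$ whenever $f\ge0$.

Let $x=1-\xi^G$. Then $A_Gx=-G'/2$ and $A_G\xi^G=\nu-G'(T-\cdot)/2$. Both right-hand sides are at least $c$, which gives $b_0$. The equation $\lambda_Gx=K_Gx-G'/2$ shows that $x\in C^1$. Differentiating it and integrating by parts, we get
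\[
A_G(\xi^G)'=\tfrac12\beta_GG''+\tfrac12x(T)G''(T-\cdot).
\]
Hence $c\le(\xi^G)'\le C$. Finally, subtracting the equations for $G$ and $H=G+g$ gives
\begin{equation}\label{eq:difference}
A_H(\xi^H-\xi^G)=f_{G,g}:=\tfrac12g'-g'(0)x-K_gx,
\end{equation}
and $\|f_{G,g}\|_{[0,T]}\le C\|g\|_{C^2}$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:tracking}:}
Each function $e^{-\rho|t|}$ is positive definite, so $K_G$ is positive semidefinite. Together with the bound on $\|K_G\|$, this gives the first part of \eqref{eq:QE}. Split $e=e_1+e_2$ into its parts on $[0,\tau]$ and $(\tau,T]$. Since the kernel of $K_G$ is bounded,
\[
\langle e,A_Ge\rangle\ge(\lambda_G-C\tau)\|e_1\|_2^2-C\sqrt\tau\,\|e_1\|_2\|e_2\|_2+c\|e_2\|_2^2.
\]
Minimizing over $\|e_2\|_2$ gives the second part.

Let $x=(1-\xi)1_{[0,T)}$. The measure with masses $u_n$ at $t_n$ equals the unit mass at $0$ minus $dx$. The distributional second derivative of $G(|t|)$ is $G''(|t|)$ plus a mass $2G'(0)$ at $0$. Integration by parts therefore gives
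\[
\frac12\sum_{i,j}G(|t_i-t_j|)u_iu_j+\nu h\sum_nX_n^2
=\frac\eta2+\langle G',x\rangle+\langle x,A_Gx\rangle=v_G+\langle e,A_Ge\rangle,
\]
where the constant $v_G$ does not depend on the policy. With $Y_n=Z_n-\epsilon_n$ it follows that
\[
J_G(u)=v_G+\cQ_G+\E_G\sum_nY_nu_n.
\]
We have $Y_{n+1}-Y_n=G(h)\epsilon_n/\eta+y_n$, where
\[
y_n=\frac1\eta\sum_{j<n}\big(G(t_{n+1}-t_j)-G(t_n-t_j)\big)\epsilon_j,\qquad\E y_n=0,\qquad\E y_n^2\le C\delta^2h^2.
\]
Summing by parts and using $\E_G[\xi_n\epsilon_n]=0$, we obtain
\[
\Big|\E_G\sum_nY_nu_n\Big|=\Big|\sum_{n<N}\E_G[\xi_ny_n]\Big|
=\Big|\sum_{n<N}\E_G\Big[\frac{y_n}h\int_{t_n}^{t_{n+1}}e(t)\,dt\Big]\Big|\le C\delta\sqrt{\cE_G}.
\]
As $\cQ_G\ge c\,\cE_G$, this yields $V^\circ(G)\ge v_G-C\delta^2$. The deterministic buy-only schedule $\xi_n=\xi^G(t_n)$, $n<N$, yields $V(G)\le v_G+Ch^2$. Since $V^\circ\le V$, both versions of \eqref{eq:RQ} follow. \qed

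\medskip
In particular, both kinds of regret lie between $c\,\cE_G-C(\delta^2+h^2)$ and $C(\cE_G+\delta^2+h^2)$. The term $\delta^2+h^2$ is negligible against the rates in Theorems~\ref{thm:rates} and~\ref{thm:infinite}. It thus suffices to prove these two theorems with $\cE_G$ in place of the regret.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:single}:}
Differentiating the equation for $x=1-\xi^G$ gives
\[
x''=\rho^2\theta^2x,\qquad x'(T)=-\rho x(T),\qquad x'(0)=\rho\,(x(0)-1+\theta^2).
\]
For $\nu=0$ the solution is $x(t)=(1+\rho(T-t))/(2+\rho T)$. For $\nu>0$ it is
\[
x(t)=\frac{\sinh(\rho\theta(T-t)+\varphi)}{\cosh\varphi\,\sinh(\rho\theta T+2\varphi)},\qquad\tanh\varphi=\theta,
\]
so that $\beta_G=\theta\coth(\rho\theta T+2\varphi)$. The addition formula gives \eqref{eq:beta}. The partial derivatives of that fraction in $y$ and in $\theta^2$ have numerators $-(1-\theta^2)^2$ and $2(1+y)^2$. Now $\theta$ is nonincreasing in $\rho$. Also $dy/d\rho>0$, because $\tanh(\rho\theta T)/\theta$ increases in $\rho$ and decreases in $\theta$. Hence $\partial_\rho\beta_G<0$. \qed

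\subsection{Lower Bounds}

Suppose that a buy-only policy has $e(t)\ge x$ for some $t\le T/2$ and $x\in(0,1]$. Since $(\xi^G)'\le C$, it has $e\ge x/2$ on $[t,t+cx]$. Thus
\begin{equation}\label{eq:overshoot}
\PP_G\big(\xi(t)\ge\xi^G(t)+x\big)\le C\cE_G/x^3.
\end{equation}

\noindent\textbf{Proof of Proposition~\ref{prop:plugin}:}
Apply \eqref{eq:overshoot} with $t=0$ and $x=(\beta_H-\beta_G)/2$, and then Proposition~\ref{prop:tracking}. An optimal buy-only policy for $H$ has $\cE_H\le C(\delta^2+h^2)$. Since $\xi=u_1$ on $[0,h)$, it satisfies $\E(u_1-\beta_H)^2\le C(\delta^2/h+h)$, which proves the last claim. \qed

\medskip
We next construct kernels that agree to high order at time $0$ but require different initial blocks.

\begin{lemma}\label{lem:sensitivity}
There are bounded linear functionals $\ell_{G,H}$ on $C^2[0,T]$, depending continuously on $G,H\in\cG_\infty$, such that $\beta_H-\beta_G=\ell_{G,H}(H-G)$ and
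\[
|\ell_{G,H}(g)|\ge c\,|g'(T)|-C\big(|g'(0)|+\|g'\|_{L^1[0,T]}\big)\qquad\text{for all }g\in C^2[0,T].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:difference} we can take $\ell_{G,H}(g)=(A_H^{-1}f_{G,g})(0)$. Integration by parts gives
\[
2f_{G,g}(t)=\beta_Gg'(t)-(1-\xi^G(T))\,g'(T-t)+\int_0^T\sgn(t-s)\,g'(|t-s|)\,(\xi^G)'(s)\,ds.
\]
So $|f_{G,g}(0)|$ obeys a lower bound of the asserted form, and $\|f_{G,g}\|_{L^1}\le C\|g'\|_{L^1}$. It remains to use $\lambda_HA_H^{-1}=I+A_H^{-1}K_H$ and $\|A_H^{-1}K_Hf\|_{[0,T]}\le C\|f\|_{L^1}$.
\end{proof}

\begin{lemma}\label{lem:pair}
Every class of order $k$ contains kernels $G,H$ with $\beta_G>\beta_H$ and $G^{(i)}(0)=H^{(i)}(0)$ for $0\le i<k$.
\end{lemma}

\begin{proof}
For $k=1$ use Corollary~\ref{cor:single}. Otherwise $M\ge2$. Choose $\rho_{M_0+1},\dots,\rho_{M-1}\in(\rlo,\rhi)$ so that $\rho_1,\dots,\rho_{M-1}$ are distinct. Let $P$ be the list of $k-1$ nodes that contains $\rho_1,\dots,\rho_{M_0}$ once and $\rho_{M_0+1},\dots,\rho_{M-1}$ twice.

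Put $G_*(t)=\ehi e^{-\rho_1t}$ and $\phi(\rho)=\ell_{G_*,G_*}(e^{-\rho\,\cdot})$. The function $\phi$ is entire. By Lemma~\ref{lem:sensitivity} it grows exponentially as $\rho\to-\infty$, so it is not a polynomial. By Newton's interpolation formula, the divided difference $\phi[P,\rho]$ is therefore not constant on any interval. Its derivative is $\phi[P,\rho,\rho]$. So we can choose $\rho_M\in(\rlo,\rhi)$, distinct from the other rates, with $\phi[P,\rho_M,\rho_M]\ne0$.

Let $g_*(t)$ be the divided difference of $\rho\mapsto e^{-\rho t}$ at these $k+1$ nodes. Then $\ell_{G_*,G_*}(g_*)\ne0$, and $g_*^{(i)}(0)=0$ for $i<k$. By continuity, $\ell_{G,G}(g_*)\ne0$ for some $G$ in the class with rates $\rho_1,\dots,\rho_M$ and strictly positive weights.

Consider the derivatives of $G$ with respect to the $k+1$ parameters $\eta\zeta_1,\dots,\eta\zeta_M,\rho_{M_0+1},\dots,\rho_M$. They form a basis of the solution space of $\prod_r(\frac d{dt}+r)g=0$, where $r$ runs over the nodes. A solution is determined by its derivatives of orders $0,\dots,k$ at $0$. Hence the map from the parameters to $(G(0),\dots,G^{(k)}(0))$ is a local diffeomorphism.

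Varying only the last coordinate gives a smooth curve $G_s$ in the class with $G_0=G$. Its tangent at $s=0$ is a nonzero solution whose derivatives of orders below $k$ vanish at $0$, so it is a nonzero multiple of $g_*$. By Lemma~\ref{lem:sensitivity}, $s\mapsto\beta_{G_s}$ has nonzero derivative at $0$. Two nearby points of the curve give the required pair.
\end{proof}

The seed and the observations $D_j$ with $jh\le t$ determine $\xi$ on $[0,t]$. Let $\KL_t(G,H)$ be the relative entropy of their law under $G$ with respect to their law under $H$. Suppose that $G(0)=H(0)=\eta$. Let $\epsilon_j+\mu_j$ be the shocks that one would infer from the same data under $H$. Then $\mu_j$ depends only on the data before $D_j$, and the log-likelihood ratio is
\begin{equation}\label{eq:loglik}
\mathscr L_t=\frac1{\delta^2h}\sum_{jh\le t}\Big(\mu_j\epsilon_j+\frac12\mu_j^2\Big).
\end{equation}

\begin{lemma}\label{lem:KL}
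Let $G,H\in\cG_\infty$ with $G(0)=H(0)$, and let $g=G-H$. For every policy and $t<T$,
\[
\KL_t(G,H)\le C\delta^{-2}\big(|g'(0)|+t\|g''\|_{[0,t]}\big)^2\,(t+\cE_G)\qquad(\delta\le1).
\]
\end{lemma}

\begin{proof}
Write $H_i=H(ih)$, $g_i=g(ih)$, $g_{-1}=0$ and $S_j=\eta\xi_j+\delta W_{jh}$, with $S_0=0$. By \eqref{eq:D},
\[
\sum_{j\le n}H_{n-j}\mu_j=\sum_{j\le n}g_{n-j}(S_j-S_{j-1}).
\]
Taking differences in $n$ and using $g_0=0$, we get
\[
\eta\mu_n+\sum_{j<n}(H_{n-j}-H_{n-j-1})\mu_j=\sum_{j<n}(g_{n-j}-2g_{n-j-1}+g_{n-j-2})S_j.
\]
For $nh\le t$, the convolution kernel on the right has $\ell^1$ norm at most $h\chi$, where $\chi=|g'(0)|+t\|g''\|_{[0,t]}$. On the left, $|H_i-H_{i-1}|\le Ch$. By the discrete Gronwall inequality, the inverse convolution kernel is $1/\eta$ at lag $0$ and $O(h)$ at lags $1,\dots,N$, so its $\ell^1$ norm is bounded. Young's inequality gives $\sum\mu_j^2\le Ch^2\chi^2\sum S_j^2$, with sums over $jh\le t$. Finally, $\E_G\,h\sum S_j^2\le C(t+\cE_G)$. Now take expectations in \eqref{eq:loglik}.
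\end{proof}

We use two standard testing bounds; see \cite[Chapter 2]{Tsybakov}. If $\KL_t(G,H)\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$, and hence
\begin{equation}\label{eq:lecam}
\E_G\big(\xi(t)-\xi^G(t)\big)^2+\E_H\big(\xi(t)-\xi^H(t)\big)^2\ge\tfrac18\big(\xi^G(t)-\xi^H(t)\big)^2.
\end{equation}
For any event $B$ determined by $\xi(t)$, the data processing inequality gives
\begin{equation}\label{eq:dpi}
\KL_t(G,H)\ge\PP_G(B)\log\frac1{\PP_H(B)}-\log2.
\end{equation}
For $t<h$ there are no observations, and $\KL_t=0$. Integrating \eqref{eq:lecam} over $[0,h)$ for the pair of Lemma~\ref{lem:pair} shows that, for large $N$, every policy has
\begin{equation}\label{eq:first}
\sup_{G\in\cG_k}\cE_G\ge ch.
\end{equation}

\begin{lemma}\label{lem:sharplower}
Let $\delta\to0$ and $N\to\infty$, and consider buy-only policies with $\sup_{H\in\cG_1}\cE_H\le\delta^{2-o(1)}$. For every $G\in\cG_1$ with $\rho<\rhi$,
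\[
\liminf\frac1{\delta^2L^2}\,\E_G\int_0^{\delta^{2/3}}e(t)^2\,dt\ge\frac83\,a(G)^2.
\]
\end{lemma}

\begin{proof}
Fix $p\in(2/3,2)$ and $q\in(0,1)$. Let $t=\delta^p$ and $z=z(t)$, so that $z^2=(3p-2)L$. By the hypothesis and \eqref{eq:first}, $h+\cE_G=o(t)$. Let $H$ have the same $\eta$ as $G$ and the rate
\[
\rho'=\rho+\frac{q\delta z}{\eta\beta_G\sqrt t}.
\]
Then $\rho'\to\rho$, so $H\in\cG_1$ eventually. By Corollary~\ref{cor:single},
\[
x:=\xi^G(t)-\xi^H(t)=(q+o(1))\,a(G)\,\delta z/\sqrt t.
\]
Let $B=\{\xi(t)\ge\xi^H(t)+x/L\}$. By \eqref{eq:overshoot},
\[
\PP_H(B)\le\delta^{3p/2-1-o(1)}=e^{-z^2/2+o(L)}.
\]

In \eqref{eq:loglik} we now have $\mu_j=(e^{-\rho h}-e^{-\rho'h})D_{j-1}$. For $jh\le t$, \eqref{eq:D} gives $|D_j-\eta\xi_j|\le Ct+|Z_j|$, and $\E Z_j^2\le\delta^2t$. Hence
\[
\E_G\,h\sum_{jh\le t}(D_{j-1}-\eta\beta_G)^2\le C(h+\cE_G+t^3+\delta^2t^2)=o(t).
\]
It follows that $I:=(\delta^2h)^{-1}\sum_{jh\le t}\mu_j^2$ satisfies $I/z^2\to q^2$ in $L^1(\PP_G)$. The martingale part of $\mathscr L_t$ has variance $\E_GI=O(z^2)$. Thus $\mathscr L_t/z^2\to q^2/2$ in $\PP_G$-probability. Since $q^2<q<1$,
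\[
\PP_G(B)\le\PP_G(\mathscr L_t>qz^2/2)+e^{qz^2/2}\,\PP_H(B)\longrightarrow0.
\]
Outside $B$ we have $\xi^G(t)-\xi(t)\ge x(1-1/L)$. Letting $q\uparrow1$, we conclude that
\[
\liminf\frac{t\,\E_Ge(t)^2}{\delta^2L}\ge(3p-2)\,a(G)^2\qquad\text{at }t=\delta^p.
\]
Substitute $t=\delta^p$, $|dt|=Lt\,dp$, and apply Fatou's lemma. The claim follows from $\int_{2/3}^2(3p-2)\,dp=8/3$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}(ii):}
Here $h=o(\delta^2L^2)$, so Proposition~\ref{prop:tracking} shows that Lemma~\ref{lem:sharplower} applies. By \eqref{eq:QE} with $\tau=\delta^{2/3}$ and $\lambda_G=\eta\rho+\nu$, we get $\cQ_G\ge(\Gamma(G)-o(1))\delta^2L^2$. Then \eqref{eq:RQ} gives $R_G(u)\ge(1-o(1))\cQ_G$. \qed

\medskip
\noindent\textbf{Proof of the lower bounds in Theorem~\ref{thm:rates}:}
The term $1/N$ comes from \eqref{eq:first}. Four cases remain.

\emph{Buy-only, $k=1$.} If the bound failed, there would be a sequence with $\delta\to0$, $N\to\infty$ and $\sup_G\cE_G=o(\delta^2L^2)$. This contradicts Lemma~\ref{lem:sharplower}.

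\emph{Unconstrained, $k=1$.} Fix $\eta$ and index the kernels by $\rho$. We may assume that $\sup_\rho\cE_\rho\le\delta^2L$. For $t\in[\delta^{3/2},\delta]$ let $s=c_1\delta/\sqrt t$. If $c_1$ is small, Lemma~\ref{lem:KL} gives $\KL_t(\rho,\rho+s)\le1/2$ for all $\rho\in[\rlo,\rhi-s]$. By \eqref{eq:lecam} and Corollary~\ref{cor:single},
\[
\E_\rho e(t)^2+\E_{\rho+s}e(t)^2\ge c\delta^2/t.
\]
Integrating in $\rho$ and then in $t$ gives $\int_{\rlo}^{\rhi}\cE_\rho\,d\rho\ge c\delta^2L$.

For $k\ge2$, take $G,H$ from Lemma~\ref{lem:pair} and put $d=(\beta_G-\beta_H)/2$. Lemma~\ref{lem:KL} gives
\begin{equation}\label{eq:KLk}
\KL_\tau(G,H)\le C\delta^{-2}\tau^{2k-1}\qquad\text{whenever }\cE_G\le\tau.
\end{equation}

\emph{Unconstrained, $k\ge2$.} Let $\tau=(c_1\delta^2)^{1/(2k-1)}$ with $c_1$ small. Either $\cE_G>\tau$, or \eqref{eq:lecam} holds for all $t\le\tau$. In both cases $\cE_G+\cE_H\ge c\tau$.

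\emph{Buy-only, $k\ge2$.} Let $\tau=(c_1\delta^2L)^{1/(2k-1)}$, and suppose that $\cE_G$ and $\cE_H$ are both at most $d^2\tau/2$. Let $B=\{\xi(\tau)\ge\beta_G-d\}$. Outside $B$, monotonicity gives $\xi\le\xi^G-d$ on $[0,\tau]$. Hence $\PP_G(B)\ge1/2$. On $B$ we have $\xi(\tau)\ge\xi^H(\tau)+d/2$ for small $\delta$, so $\PP_H(B)\le C\tau$ by \eqref{eq:overshoot}. Now \eqref{eq:dpi} and \eqref{eq:KLk} give
\[
\frac{(1-o(1))L}{2k-1}\le\KL_\tau(G,H)\le Cc_1L.
\]
This is a contradiction if $c_1$ is small. \qed

\medskip
\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:infinite}:}
Let $k=\lceil\sqrt{L/\log L}\,\rceil$, so that $k\log k\sim\Lambda/2$ and $L/k\sim\Lambda$. Put $r=(\rhi-\rlo)/k$ and
\[
g(t)=\ehi\,2^{1-k}e^{-\rlo t}(1-e^{-rt})^k.
\]
Separating the even and odd terms of the binomial expansion writes $g=G-H$, with $G,H\in\cG_\infty$ and $G(0)=H(0)=\ehi$.

For large $k$ we have $g'/g=kr/(e^{rt}-1)-\rlo\ge k/(2T)$ on $(0,T]$. So $\|g'\|_{L^1}=g(T)$ and $g'(T)\ge kg(T)/(2T)$, while $g'(0)=0$. Lemma~\ref{lem:sensitivity} then gives
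\[
|\beta_G-\beta_H|\ge g(T)=e^{-(1/2+o(1))\Lambda}.
\]
Let $\tau=\delta^{1/(k-1)}=e^{-(1+o(1))\Lambda}$. Since $\tau=o(g(T))$, we have $|\xi^G-\xi^H|\ge g(T)/2$ on $[0,\tau]$.

If $\cE_G>\tau$, we are done. Otherwise we use $\|g''\|_{[0,\tau]}\le C\tau^{k-2}$, with $C$ independent of $k$. Lemma~\ref{lem:KL} gives $\KL_\tau(G,H)\le C\tau\to0$. By \eqref{eq:lecam},
\[
\cE_G+\cE_H\ge c\tau g(T)^2=e^{-(2+o(1))\Lambda}.
\]
This holds for all policies, whether buy-only or not. \qed

\subsection{Upper Bounds}\label{sec:upper}

Let $W^*_t=\max_{s\le t}|W_s|$, so that $\PP(W^*_t>x\sqrt t)\le2e^{-x^2/2}$. A union bound over dyadic intervals shows that, for small $\delta$, the event
\[
\Omega_0=\{W^*_t\le4\sqrt{tL}\ \text{ for all }t\in[\delta^2,T]\}
\]
has probability at least $1-\delta^3$. Our policies keep $\xi\in[b_0,1]$, so $\Omega_0^c$ contributes at most $T\delta^3$ to $\cE_G$. Summation by parts in \eqref{eq:D} gives
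\begin{equation}\label{eq:Zbound}
\max_{i<n}|Z_i|\le\big(1+\min\{1,\rhi t_n\}\big)\,\delta W^*_{t_n}.
\end{equation}
For a function $g$ define
\begin{equation}\label{eq:F}
F_n(g)=\max_{i<n}\Big|\sum_{j\le i}g(t_i-t_j)u_j\Big|
=\max_{i<n}\Big|g(0)\xi_i+\int_0^{t_i}g'(t_i-s)\xi(s)\,ds\Big|.
\end{equation}
The term $i=1$ shows that $|g(0)|\le F_n(g)/b_0$. By \eqref{eq:Zbound}, the estimator \eqref{eq:fit} satisfies, on every path,
\begin{equation}\label{eq:residual}
F_n(\hat G_n-G)\le\delta\big(4W^*_{t_n}+\sqrt{t_n}\big).
\end{equation}

Write $r_n=|\hat\xi_n-\xi^G(t_n)|$, with $r_n=0$ when no estimate is made. Since $\xi^G$ is increasing, the rule \eqref{eq:rule} has the following property:
\begin{equation}\label{eq:sandwich}
r_j\le w_j\ \text{ for }2\le j\le n\quad\Longrightarrow\quad\xi^G(t_n)-2w_n\le\xi_n\le\xi^G(t_n).
\end{equation}

\begin{lemma}\label{lem:identify}
For each class $\cG_k$ there is $n_0\ge2$ with the following property. If $n\ge n_0$, $\xi\in[b_0,1]$ on $[0,t_n)$, and $g$ is a difference of two kernels in $\cG_k$, then $\|g\|_{C^2}\le Ct_n^{-k}F_n(g)$.
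\end{lemma}

\begin{proof}
Let $\mathscr K$ be the set of solutions $f$ of equations $\prod_{i=0}^k(\frac d{ds}+\varrho_i)f=0$ with $\varrho_i\in[0,\rhi T]$, normalized by $\max_{i\le k}|f^{(i)}(0)|=1$. It is compact in $C^2[0,1]$. Define
\[
\Phi(f)=|f(0)|+\inf_x\ \max_{0\le s\le1}\Big|\int_0^sf'(s-v)x(v)\,dv\Big|,
\]
where $x$ ranges over measurable functions with values in $[b_0,1]$. This functional is continuous on $\mathscr K$. It is also positive. Indeed, if $f(0)=0$, then $f'$ is analytic and not identically zero. So $f'$ has a constant strict sign on some interval $(0,s]$, and $\Phi(f)\ge b_0|f(s)|>0$. Hence $\Phi\ge c$ on $\mathscr K$.

The function $g$ involves at most $M_0+2(M-M_0)=k+1$ distinct rates. Suppose that $g\ne0$, and put $m=\max_{i\le k}t_n^i|g^{(i)}(0)|$. Then $f(s)=g(t_ns)/m$ belongs to $\mathscr K$. Take $x(s)=\xi(t_ns)$. The integral in $\Phi$ is Lipschitz in $s$, uniformly on $\mathscr K$. Every $s\in[0,1]$ is within $1/(n-1)$ of a point $t_i/t_n$ with $i<n$. So \eqref{eq:F} gives
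\[
c\le\Phi(f)\le\frac{3F_n(g)}{b_0m}+\frac C{n-1}.
\]
For large $n_0$ this yields $m\le CF_n(g)$. Finally, the differential equation for $g$ gives $\|g\|_{C^2}\le C\max_{i\le k}|g^{(i)}(0)|\le Ct_n^{-k}m$.
\end{proof}

\noindent\textbf{Proof of the upper bounds in Theorem~\ref{thm:rates}:}
By Proposition~\ref{prop:reference}, Lemma~\ref{lem:identify} and \eqref{eq:residual},
\[
r_n\le C\delta\,t_n^{-k}\big(W^*_{t_n}+\sqrt{t_n}\big)\qquad(n\ge n_0).
\]
For small $x$ we have $\int_0^T\min\{1,xt^{1-2k}\}\,dt\le C\psi_k(x)$.

In the unconstrained case, take $\xi_n=b_0$ for $n<n_0$ and $\xi_n=\hat\xi_n$ for $n_0\le n<N$. Then $\E_Gr_n^2\le C\min\{1,\delta^2t_n^{1-2k}\}$, and hence $\cE_G\le C(h+\psi_k(\delta^2))$.

In the buy-only case, use \eqref{eq:rule} with $w_n=C_1\delta\sqrt L\,t_n^{1/2-k}$ if $n\ge n_0$ and $t_n\ge\delta^2$, and with $w_n=1$ otherwise. For large $C_1$ we have $r_n\le w_n$ for all $n$ on $\Omega_0$. Then \eqref{eq:sandwich} gives $\cE_G\le C(h+\psi_k(\delta^2L))$. \qed

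\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}(i):}
We use the estimator \eqref{eq:implied}. All bounds below are uniform in $G\in\cG_1$, and we write $a=a(G)$.

\emph{Step 1: estimation error.} We have $|\hat\eta-\eta|\le\delta|W_h|/b_0$. The number $\hat\eta f_n(\hat\rho_n)$ is the projection of $D_{n-1}=\eta f_n(\rho)+Z_{n-1}$ onto an interval that contains $\hat\eta f_n(\rho)$. Moreover $0\le f_n\le1$ and $-f_n'\ge e^{-\rhi t_n}\int_0^{t_{n-1}}\xi(s)\,ds$. With \eqref{eq:Zbound}, this gives
\begin{equation}\label{eq:rhoerror}
|\hat\rho_n-\rho|\le e^{\rhi t_n}\,\frac{(1+\rhi t_n)\,\delta W^*_{t_n}+|\hat\eta-\eta|}{\hat\eta\int_0^{t_{n-1}}\xi(s)\,ds}.
\end{equation}
Since $\xi\ge b_0$, we obtain for $n\ge3$
\begin{equation}\label{eq:crude}
|\hat\eta-\eta|+|\hat\rho_n-\rho|+r_n\le C\delta W^*_{t_n}/t_n.
\end{equation}

\emph{Step 2: the margins.} Since $h=o(\delta^2L^2)$, we can choose $\tau_0,\tau_1$ with
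\[
h+\delta^2L=o(\tau_0),\qquad\tau_0=o(\tau_1),\qquad\tau_1=o(\delta^2L^2).
\]
Fix $\gamma\in(0,1)$. With $z$ from \eqref{eq:z}, use \eqref{eq:rule} with
\[
w_n=\begin{cases}
1,&t_n<\tau_0,\\
C_1\delta\sqrt{L/t_n},&\tau_0\le t_n<\tau_1,\\
\delta\,\big(a(\hat G_n)z(t_n)+2\gamma\sqrt L\big)/\sqrt{t_n},&t_n\ge\tau_1.
\end{cases}
\]
We work on $\Omega_0$, with $\delta$ small. If $C_1$ is large, \eqref{eq:crude} and \eqref{eq:sandwich} show that $\xi_n\le\xi^G(t_n)$ for $t_n<\tau_1$. They also show that $\xi\ge\beta_G-o(1)$ from time $\tau_0+h$ on. Hence, uniformly for $t_n\ge\tau_1$,
\[
\int_0^{t_{n-1}}\xi(s)\,ds\ge(1-o(1))\beta_Gt_n,\qquad|\hat\eta-\eta|\le C\delta\sqrt{\tau_0L}=o(\delta\sqrt{t_nL}),\qquad\hat\rho_n-\rho=o(1).
\]
By \eqref{eq:rhoerror} and the mean value theorem,
\begin{equation}\label{eq:fine}
r_n\le a\,\delta W^*_{t_n}/t_n+o\big(\delta\sqrt{L/t_n}\big)\qquad(\tau_1\le t_n\le\delta^{2/3}).
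\end{equation}
For $t_n\ge\tau_1$ we have $z(t_n)\le2\sqrt L$ and $a(\hat G_n)=a+o(1)$. Therefore
\begin{equation}\label{eq:wbound}
w_n\le\delta\,\big(az(t_n)+3\gamma\sqrt L\big)/\sqrt{t_n},
\end{equation}
and
\begin{equation}\label{eq:exceed}
r_n>w_n\quad\Longrightarrow\quad W^*_{t_n}>\sqrt{t_n}\,\big(z(t_n)+c\gamma\sqrt L\big).
\end{equation}
For $t_n\le\delta^{2/3}$, \eqref{eq:exceed} follows from \eqref{eq:fine}. For later times $z(t_n)=0$, and it follows from \eqref{eq:crude}.

\emph{Step 3: buying too little.} The interval $[0,\tau_1+h]$ contributes $o(\delta^2L^2)$ to $\cE_G$. On each later interval $[t_n,t_{n+1})$, the negative part of $e$ satisfies $e_-\le w_n+r_n+Ch$. By \eqref{eq:crude}, $h\sum_{t_n\ge\tau_1}\E_Gr_n^2\le C\delta^2L$. Minkowski's inequality, \eqref{eq:wbound} and \eqref{eq:z} give
\[
\E_G\Big[1_{\Omega_0}\int_0^Te_-^2\,dt\Big]\le\Big(\frac83a^2+C\gamma+o(1)\Big)\delta^2L^2.
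\]

\emph{Step 4: buying too much.} Since $(\xi^G)'\ge c$, on $\Omega_0$ we have
\[
e_+(t)\le\max_{n:\ \tau_1\le t_n\le t}\big(r_n-w_n-c(t-t_n)\big)_+,
\]
where an empty maximum is zero. Cover $[\tau_1,T]$ by $O(L^2)$ intervals $[s,s')$ with $s'=s(1+1/L)$. We bound the square of the maximum by the sum of the squared maxima over these intervals.

For $t_n\in[s,s')$, \eqref{eq:crude} gives $r_n\le x:=C\delta\sqrt{L/s}$ on $\Omega_0$. So the contribution of this interval to $\int e_+^2\,dt$ is at most
\[
x^2(s'-s)+Cx^3\le C\delta^2L^{3/2}\big(1+\delta s^{-3/2}\big)\le C\delta^2L^{3/2}e^{z(s')^2/2}.
\]
By \eqref{eq:exceed}, the contribution is zero unless $W^*_{s'}>\sqrt s\,(z(s')+c\gamma\sqrt L)$. This event has probability at most
\[
2\exp\Big(-\frac{(z(s')+c\gamma\sqrt L)^2}{2(1+1/L)}\Big)\le Ce^{-z(s')^2/2}\,\delta^{c^2\gamma^2/2}.
\]
Summing over the intervals gives $\E_G[1_{\Omega_0}\int e_+^2\,dt]=o(\delta^2)$.

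Thus $\cE_G\le(\frac83a^2+C\gamma+o(1))\delta^2L^2$ for each fixed $\gamma$. Let $\gamma\to0$ sufficiently slowly along the sequence. Proposition~\ref{prop:tracking} then gives (i).

By (i), policies whose maximal regret is within $\sigma^2$ of $R(\cG_1)$ satisfy the hypothesis of (ii). The last assertion of the theorem follows because $\Gamma$ is continuous. \qed

\medskip
For $\cG_\infty$ we need a quantitative substitute for Lemma~\ref{lem:identify}. We use the inequalities of Markov and Chebyshev~\cite{Rivlin}. For a polynomial $p$ of degree at most $j$ and $0<t\le T$, they give
\begin{equation}\label{eq:poly}
\|p'\|_{[0,t]}\le\frac{2j^2}t\|p\|_{[0,t]},\qquad\|p\|_{[0,T]}\le\Big(\frac{4T}t\Big)^j\|p\|_{[0,t]}.
\end{equation}

\begin{lemma}\label{lem:extrapolate}
Let $g$ be a difference of two kernels in $\cG_\infty$. Let $t=t_n=e^{-s}$ with $\Lambda/2\le s\le2\Lambda$, and let $\xi\in[b_0,1]$ on $[0,t)$. Suppose that $F_n(g)\le\delta$ and that, for some $b\in[b_0,1]$,
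\begin{equation}\label{eq:flat}
h+\int_0^t|\xi(v)-b|\,dv\le t/L^3.
\end{equation}
Then $\|g\|_{C^2}\le\exp\{-(1-o(1))\Lambda^2/(2s)\}$, uniformly as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $p_j$ be the Taylor polynomial of $g$ at $0$ of degree $j\ge2$. Since $|g^{(i)}|\le\ehi\,\rhi^{\,i}$ on $[0,\infty)$,
\[
\|g-p_j\|_{C^2}\le C^j/j!,\qquad\|g-p_j\|_{[0,t]}\le(Ct)^j/j!.
\]
For $j=\lceil L\rceil$ the first bound is at most $\delta$. So \eqref{eq:poly} gives $\|g'\|_{[0,t]}\le CL^2t^{-1}(\|g\|_{[0,t]}+\delta)$. The expression inside the absolute value in \eqref{eq:F} equals
\[
b\,g(t_i)+g(0)(\xi_i-b)+\int_0^{t_i}g'(t_i-v)(\xi(v)-b)\,dv.
\]
Every point of $[0,t]$ is within $h$ of some $t_i$ with $i<n$. By \eqref{eq:flat},
\[
b_0\|g\|_{[0,t]}\le C\delta+\frac t{L^3}\|g'\|_{[0,t]}\le C\delta+\frac CL\|g\|_{[0,t]}.
\]
Hence $\|g\|_{[0,t]}\le C\delta$.

Now take $j=\lfloor L/(s+\log L)\rfloor$. Then $\delta\le t^jL^{-j}\le t^j/j!$, so $\|p_j\|_{[0,t]}\le(Ct)^j/j!$. By \eqref{eq:poly}, $\|p_j\|_{C^2}\le C^j/j!$, and therefore $\|g\|_{C^2}\le C^j/j!$. Finally, $j\sim L/s$ and $\log j\sim\frac12\log L$, uniformly in $s$.
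\end{proof}

\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:infinite}:}
On $\Omega_0$, \eqref{eq:residual} gives $F_n(\hat G_n-G)\le\delta$ for $e^{-2\Lambda}\le t_n\le e^{-\Lambda/2}$. By Lemma~\ref{lem:extrapolate} and Proposition~\ref{prop:reference}, there is a deterministic $\gamma=\gamma(\delta)\to0$ such that, at these times, \eqref{eq:flat} implies
\begin{equation}\label{eq:omega}
\|\xi^{\hat G_n}-\xi^G\|_{[0,T]}\le\omega(t_n),\qquad\omega(t):=\exp\Big(-\frac{(1-\gamma)\Lambda^2}{2\log(1/t)}\Big).
\end{equation}
On this range $\omega$ is decreasing and at most $e^{-\Lambda/5}$.

Let $\tau_0$ be the first trading time after $L^4e^{-2\Lambda}$, let $\tau_1=L^4\tau_0$, and let $\tau_2$ be the last trading time before $e^{-\Lambda/2}$. Use \eqref{eq:rule} with $w_n=\omega(t_n)$ if $t_n=\tau_0$ or $t_n\in[\tau_1,\tau_2]$. Put $w_n=1$ at all other times before $\tau_2$. After $\tau_2$, keep the estimate and the margin from time $\tau_2$.

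We check \eqref{eq:flat} on $\Omega_0$ by induction. At time $\tau_0$ it holds with $b=b_0$, since $h\le Ce^{-2\Lambda}$. Let $t_n\in[\tau_1,\tau_2]$, and suppose that \eqref{eq:omega} held at all earlier updates. By \eqref{eq:sandwich},
\[
\beta_G-2e^{-\Lambda/5}\le\xi(v)\le\beta_G+Cv\qquad(\tau_0\le v<t_n).
\]
With $b=\beta_G$, the left side of \eqref{eq:flat} is thus at most $h+\tau_0+t_n(2e^{-\Lambda/5}+Ct_n)$. For small $\delta$ this is at most $t_n/L^3$.

So \eqref{eq:sandwich} applies at all times on $\Omega_0$, and
\[
\cE_G\le C\Big(\tau_1+\int_{\tau_1/2}^{\tau_2}\omega(t)^2\,dt+\omega(\tau_2)^2+\delta^3\Big).
\]
For $t=e^{-s}$ we have
\[
t\,\omega(t)^2=\exp\big(-s-(1-\gamma)\Lambda^2/s\big)\le\exp\big(-2\sqrt{1-\gamma}\,\Lambda\big),
\]
and $s$ ranges over an interval of length at most $2\Lambda$. Also $\tau_1$ and $\omega(\tau_2)^2$ are both $e^{-(2+o(1))\Lambda}$. Hence $\cE_G\le e^{-(2+o(1))\Lambda}$, uniformly on $\cG_\infty$. The policy is buy-only, so it bounds both minimax regrets. \qed

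\end{document}
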